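# Hiding a Random Set: Short Proofs of the Limits of Patient–Provider Menu Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A health system that offers patients menus of providers must commit to those menus before it learns what patients want. Raman and Wiberg (2025) proved two theorems about this problem. Optimal menus are NP-hard to find, even with two unit-capacity providers and at most one offer per patient. When $N=\alpha C$ patients compete for $C$ slots, with $\alpha>1$ and noise level $\varepsilon<1/2$, regret $(\min\{1,\alpha-1\}\varepsilon-o(1))C$ is unavoidable in the worst case. We prove each theorem in a few lines by giving high utility to a hidden random set of patients. When the set is a random edge of a graph, welfare is an affine function of the size of a cut. When the set has exactly $C$ members, the regret bound follows from linearity of expectation, with no $o(1)$ term. Both constructions use correlated noise, which the model allows, and a direct reduction from Partition gives NP-hardness for independent noise. Finally, for $\varepsilon<1/4$ and $N\ge 2C$, with noise that may be correlated and may affect exit options, we show that the minimax regret is exactly $2\varepsilon C$.

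## 1 Introduction

When a physician leaves a practice, many patients need a new provider at once. The health system can send each of them a short list of options, but it knows their preferences only approximately, and a slot claimed by one patient is lost to the rest. Raman and Wiberg (2025) model this as a menu design problem. Their paper has two theorems, one computational and one information-theoretic, which together limit what any menu algorithm can achieve. We give simpler proofs of both.

The original proofs draw every patient's noise independently, and most of their work comes from this choice. In the hardness proof, independence turns welfare into a function of two products. The argument then needs the AM–GM inequality and the hardness of Product Partition, a separate result of Ng et al. (2010). In the regret bound, independence makes the number of high-utility patients random. The argument splits patients into groups, assumes that each group size $\alpha\bar c_j$ is an integer, sums the largest perturbations in each group, and applies binomial concentration as capacities grow.

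Neither the model nor the theorems require independence. We therefore choose the set of high-utility patients directly. For hardness, this set is a random edge, and the proof counts how many sides of a cut the edge meets. For regret, the set has exactly as many members as there are slots, so there is nothing to estimate.

Our contributions are the following:

1. We prove NP-hardness by one counting identity, starting from Max-Cut and using an explicit list of scenarios (Theorem 1). For independent utilities, we reduce from ordinary Partition (Proposition 1). Both proofs work at every fixed rational noise level in $(0,1]$.
2. We prove the regret bound for $\varepsilon<1/2$ and $\alpha>1$ without concentration, limits, or divisibility assumptions. The bound holds for all capacities and has no error term (Theorem 2).
3. Applying the same correlated noise to exit options, we show that the Offer-One policy is exactly minimax-optimal when $\varepsilon<1/4$ and $N\ge2C$ (Proposition 2).

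## 2 Literature Review

We draw on two lines of work: the design of offers under limited capacity, and coverage problems with correlated demand.

### 2.1 Menus and Competing Offers

The model and both theorems are due to Raman and Wiberg (2025), and we keep two ideas from their proofs. An exit utility between the low and high utility levels makes welfare count the filled slots. An exit utility below both levels makes the set of matched patients independent of the noise. What we change is the joint distribution of that noise.

Ekbatani et al. (2026, Theorem 2.3) prove NP-hardness for a closely related ride-hailing problem with two identical riders and independent acceptances. The hardness of the independent case is thus known from two sources. We include Proposition 1 to give a self-contained proof from a textbook problem, using the standard device of linearizing a product by making probabilities small.

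### 2.2 Coverage, Cuts, and Correlation

Our hard instances encode Set $k$-Cover with two covers, a problem studied by Abrams et al. (2004). The link between that problem and cuts is known, and Deshpande et al. (2011) use it to design approximation algorithms. Teng and Yang (2026) reduce from Max-Cut to prove hardness for online stochastic matching. Our observation is that menu design contains this coverage problem with no auxiliary patients or providers.

Replacing independent events by a random set of fixed size is also a familiar way to raise an expected maximum. It appears, for example, in the study of the correlation gap (Agrawal et al. 2010). We use it to make the value of the omniscient menu deterministic.

## 3 Patient–Provider Matching Model

We recall the model of Raman and Wiberg (2025).

**Patients and Providers.** There are $N$ patients and $M$ providers. Provider $j$ has $\bar c_j$ slots, and $C=\sum_j\bar c_j$. Patient $i$ has utility $\theta_{ij}\in[0,1]$ for option $j\in[M+1]$, where option $M+1$ is to exit. The matrix $\boldsymbol\theta$ has distribution $\mathcal P_{\boldsymbol\theta}$, and the platform holds an estimate $\hat{\boldsymbol\theta}$. The only requirements on this distribution are
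$$
\mathbb E[\boldsymbol\theta]=\hat{\boldsymbol\theta}
\qquad\text{and}\qquad
\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|_\infty\le\varepsilon .
$$

**Menus and Selection.** A menu $\mathbf X$ offers each patient at most $k$ providers, where $k\in[M]$. Patients respond in an order $\boldsymbol\sigma\sim\mathcal D$ that is independent of $\boldsymbol\theta$. Each takes the best option among exit and the offered providers that still have a free slot. A fixed rule breaks ties, although no patient faces a tie in our constructions.

**Optimization Problem.** Let $V_{\boldsymbol\theta}(\mathbf X)$ be the total utility of the selected options, averaged over $\boldsymbol\sigma$. Menu optimization asks for a menu that maximizes $V(\mathbf X)=\mathbb E[V_{\boldsymbol\theta}(\mathbf X)]$. The omniscient benchmark is $\mathrm{OPT}=\max_{\mathbf X}V_{\boldsymbol\theta}(\mathbf X)$, and the *regret* of a menu is $\mathbb E[\mathrm{OPT}]-V(\mathbf X)$.

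## 4 Limits of Menu Design

We treat computation first and information second. We then compare the lower bound with the guarantee of Offer-One.

### 4.1 Computational Intractability

**Theorem 1 (NP-Hardness).** *Fix a rational $\varepsilon\in(0,1]$. Menu optimization with noise level $\varepsilon$ is NP-hard on instances with $M=2$, $\bar c_1=\bar c_2=1$ and $k=1$, where $\mathcal P_{\boldsymbol\theta}$ is given as a list of equally likely scenarios. This holds for every choice of response-order distribution.*

We take the patients to be the vertices of a graph and let only the two ends of a random edge want a provider. A menu divides the vertices between the providers, and both slots are filled exactly when the edge is cut (full proof in Appendix A.1).

The original statement does not specify how $\mathcal P_{\boldsymbol\theta}$ is encoded. Raman and Wiberg use scenario lists in their integer program and product distributions in their reduction. Hardness holds for the second encoding as well.

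**Proposition 1 (Independent Utilities).** *Theorem 1 remains true if the entries of $\boldsymbol\theta$ are instead independent, take at most two values each, and are specified by their marginal distributions.*

Here we make acceptance probabilities small and proportional to the weights of a Partition instance (full proof in Appendix B.1).

### 4.2 Information-Theoretic Lower Bound

**Theorem 2 (Regret Lower Bound).** *Let $0\le\varepsilon<1/2$ and $N=\alpha C$ with $\alpha>1$. For any capacities with total $C$, any $k$, and any $\mathcal D$, there are $\hat{\boldsymbol\theta}$ and $\mathcal P_{\boldsymbol\theta}$ such that every menu $\mathbf X$ satisfies*
$$
\mathbb E\big[\mathrm{OPT}-V_{\boldsymbol\theta}(\mathbf X)\big]\;\ge\;\min\{1,\alpha-1\}\,\varepsilon\,C .
$$

We raise the provider utilities of $C$ random patients and lower those of the others. No ranking changes, so no fixed menu can favor the raised patients, while the benchmark gives them every slot (full proof in Appendix A.2).

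Taking $\mathcal D$ uniform and $\mathbf X=\mathcal A(\hat{\boldsymbol\theta})$ for a deterministic algorithm $\mathcal A$ gives Theorem 2 of Raman and Wiberg, with the $o(1)$ term equal to zero. Averaging over menus extends the bound to randomized algorithms, even those that know $\mathcal P_{\boldsymbol\theta}$.

### 4.3 Offer-One: The Exact Constant

Write $\Delta_{ij}=\theta_{ij}-\theta_{i,M+1}$ and $\hat\Delta_{ij}=\mathbb E[\Delta_{ij}]$. The Offer-One policy finds a partial assignment of patients to providers that respects capacities and maximizes the sum of $\hat\Delta_{ij}$. It then offers only the assigned pairs. Raman and Wiberg bound its regret by $2\varepsilon\min(C,N)$, which for $N\ge 2C$ is twice the bound in Theorem 2. A small change to our construction closes this gap when $\varepsilon<1/4$.

**Proposition 2 (Exact Minimax Regret).** *Let $0\le\varepsilon<1/4$ and $N\ge2C$, and fix any capacities with total $C$, any $k$, and any $\mathcal D$. There is an instance on which every menu has regret at least $2\varepsilon C$, while Offer-One has regret at most $2\varepsilon C$ on every instance.*

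We move each patient's exit utility in the direction opposite to their provider utilities, which doubles the effect of the noise (full proof in Appendix B.2).

## 5 Discussion

**Insight #1: The exit option determines which limit appears.** If exit lies between the low and high utilities, only the hidden patients accept offers, and the difficulty is to spread them across providers. If exit lies below both, everyone accepts, and choices reveal nothing about the hidden set.

**Insight #2: Choice cannot correct errors that preserve rankings.** In the instance of Theorem 2, the platform knows every patient's ranking exactly. It lacks only the knowledge of who gains most from a slot.

**Limitations.** Our proof of the bound without an error term uses correlated noise, whereas the instance of Raman and Wiberg has independent entries. The remark in Appendix A.2 covers independent patients at an additive cost of $\varepsilon\sqrt N$. For independent utilities, Proposition 1 gives ordinary NP-hardness, which is what the original theorem asserts. The reduction from Product Partition also yields strong NP-hardness in that case. We do not determine the minimax regret outside the range of Proposition 2.

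## 6 Conclusion

Both limits of menu design follow from hiding a random set of high-utility patients. A hidden edge turns the objective into Max-Cut, and a hidden set of size $C$ gives the regret bound by a direct calculation.

## Appendix A: Proofs of the Theorems

### A.1 Computational Intractability

**Proof of Theorem 1.** Given a simple graph $([N],E)$ with $E\neq\emptyset$, it is NP-hard to find a partition $(S_1,S_2)$ of $[N]$ that maximizes the number $\operatorname{cut}(S_1,S_2)$ of edges between the parts (Garey et al. 1976).

Draw an edge $e\in E$ uniformly at random, and set
$$
\theta_{i1}=\theta_{i2}=\varepsilon\,\mathbf 1\{i\in e\},\qquad
\theta_{i3}=\varepsilon/2,\qquad
\hat{\boldsymbol\theta}=\mathbb E[\boldsymbol\theta].
$$
There are $|E|$ scenarios. All utilities lie in $[0,\varepsilon]$, so the noise is at most $\varepsilon$.

As $k=1$, a menu is a pair of disjoint sets $S_1,S_2$, where $S_j$ contains the patients offered provider $j$. In any response order, provider $j$ is filled exactly when $e$ meets $S_j$, and each filled slot adds $\varepsilon/2$ to the all-exit welfare $N\varepsilon/2$. Adding the patients without an offer to $S_1$ therefore cannot lower welfare, so we may take $(S_1,S_2)$ to be a partition. An edge meets both parts if it is cut and one part otherwise. Hence
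$$
V(\mathbf X)=\frac\varepsilon2\left(N+1+\frac{\operatorname{cut}(S_1,S_2)}{|E|}\right),
$$
and an optimal menu gives a maximum cut. $\square$

### A.2 Information-Theoretic Lower Bound

**Proof of Theorem 2.**

**Instance.** Let $\beta=\min\{1,\alpha-1\}$, and let $H$ be a uniformly random set of $C$ patients. Put
$$
z_i=\begin{cases}\beta\varepsilon & \text{if } i\in H,\\[2pt] -\beta\varepsilon/(\alpha-1) & \text{if } i\notin H.\end{cases}
$$
Then $|z_i|\le\varepsilon$, and $\mathbb E[z_i]=0$ because $\Pr(i\in H)=1/\alpha$. Fix distinct numbers $b_1,\dots,b_M\in(\varepsilon,1-\varepsilon)$. Set $\hat\theta_{ij}=b_j$ and $\theta_{ij}=b_j+z_i\in(0,1)$ for $j\in[M]$, and let all true and estimated exit utilities be $0$.

**Any fixed menu.** Whatever $H$ is, every patient ranks the providers by $b_j$ and ranks exit last. The matching thus depends only on $\mathbf X$ and $\boldsymbol\sigma$, and is independent of $H$. Conditional on $\boldsymbol\sigma$, each filled slot of provider $j$ has expected utility $b_j$, so $V(\mathbf X)\le\sum_j b_j\bar c_j$.

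**The benchmark.** Knowing $H$, assign its $C$ members to the $C$ slots and offer only these pairs. Every offer is accepted, so $\mathrm{OPT}\ge\sum_j b_j\bar c_j+\beta\varepsilon C$. Subtracting the two bounds proves the theorem. $\square$

**Remark (Independent Patients).** Suppose instead that $z_i=\varepsilon\xi_i$ for independent uniform signs $\xi_i$, and let $Z=\sum_i\xi_i$. The bound on $V(\mathbf X)$ is unchanged. There are $(N+Z)/2$ positive signs, so the $C$ largest signs sum to $\min\{C,\,N-C+Z\}\ge\beta C-|Z|$. The benchmark can give all slots to these $C$ patients. Since $\mathbb E|Z|\le(\mathbb E Z^2)^{1/2}=\sqrt N$, every menu has regret at least $\beta\varepsilon C-\varepsilon\sqrt N$.

## Appendix B: Proofs of the Propositions

### B.1 Independent Utilities

**Proof of Proposition 1.** It is NP-hard to decide whether positive integers $a_1,\dots,a_N$, written in binary, can be split into two parts with equal sums (Karp 1972). Let $A=\sum_i a_i$. Independently for each $i$ and each $j\in\{1,2\}$, let $\theta_{ij}=\varepsilon$ with probability $a_i/A^2$ and $\theta_{ij}=0$ otherwise. Set $\theta_{i3}=\varepsilon/2$ and $\hat{\boldsymbol\theta}=\mathbb E[\boldsymbol\theta]$. This instance has polynomial size and noise at most $\varepsilon$.

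If provider $j$ is offered to the set $S_j$, it stays empty with probability $P_j=\prod_{i\in S_j}(1-a_i/A^2)$. Thus
$$
V(\mathbf X)=\tfrac\varepsilon2\,(N+2-P_1-P_2),
$$
and we may again take $(S_1,S_2)$ to be a partition. The product $P_1P_2$ is then fixed. Because $(P_1+P_2)^2=(P_1-P_2)^2+4P_1P_2$, an optimal partition minimizes $|P_1-P_2|$.

Let $A_j=\sum_{i\in S_j}a_i$ and $x_j=A_j/A^2$. The first two Bonferroni inequalities give $1-x_j\le P_j\le1-x_j+x_j^2/2$. Equivalently,
$$
A^2P_j=A^2-A_j+r_j,\qquad 0\le r_j\le\frac{A_j^2}{2A^2}\le\frac12 .
$$
If $A_1=A_2$, then $A^2|P_1-P_2|\le1/8$. Otherwise $|A_1-A_2|\ge1$, so $A^2|P_1-P_2|\ge1/2$. An optimal menu therefore yields an equal split whenever one exists. $\square$

### B.2 Exact Minimax Regret

**Proof of Proposition 2.** Define the *surplus* of an outcome as the sum of $\Delta_{ij}$ over its matched pairs. Welfare equals surplus plus $\sum_i\theta_{i,M+1}$. The latter term does not depend on the menu, so regret can be computed from surplus.

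**Lower bound.** Take $H$ and $z_i$ as in Appendix A.2, where now $\beta=1$. Fix distinct $b_1,\dots,b_M\in(3\varepsilon,1-\varepsilon)$, and set
$$
\theta_{ij}=b_j+z_i\in(2\varepsilon,1),\qquad
\theta_{i,M+1}=\varepsilon-z_i\in[0,2\varepsilon],\qquad
\hat{\boldsymbol\theta}=\mathbb E[\boldsymbol\theta].
$$
Each entry has noise at most $\varepsilon$, rankings again do not depend on $H$, and $\Delta_{ij}=b_j-\varepsilon+2z_i$. Every fixed menu therefore has expected surplus at most $B=\sum_j(b_j-\varepsilon)\bar c_j$. Giving all slots to $H$ yields surplus $B+2\varepsilon C$.

**Upper bound.** This half is due to Raman and Wiberg, and we prove it for completeness. Let $W$ be the largest sum of $\hat\Delta_{ij}$ over partial assignments that respect capacities. Every outcome of every menu is such an assignment and has at most $C$ pairs. Since $|\Delta_{ij}-\hat\Delta_{ij}|\le2\varepsilon$, its surplus is at most $W+2\varepsilon C$. Under Offer-One, a patient $i$ who is offered provider $j$ always finds a free slot, and so gains at least $\Delta_{ij}$ over exit. The expected surplus of Offer-One is thus at least $W$, and its regret is at most $2\varepsilon C$. $\square$
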